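# The asymptotic stability threshold of a stochastic trust-region method with cyclic Barzilai–Borwein steplengths on convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the trust region can be in TRishBB_v1, the stochastic method of Bellavia, Morini and Yousefi that recomputes a Barzilai–Borwein steplength every $m$ iterations. Let $\tau/L$ be the largest steplength that the method can apply to a large gradient, where $L$ is the Lipschitz constant of the gradient. For convex Polyak–Łojasiewicz problems of unrestricted dimension, we show that the worst-case stability threshold is
$$\tau=2+\frac{3\ln m}{4m}+O\Big(\frac{\ln\ln m}{m}\Big),\qquad m\to\infty .$$
For $\tau$ between $1$ and the threshold, the method converges linearly to a neighbourhood of the solutions, provided that the gradient errors are bounded in mean square and the lower steplength safeguard is at most $1/L$. Above the threshold, when started with the largest steplength, it can be trapped arbitrarily far from the minimizer of a strongly convex function. This happens from a ball of starting points and for every choice of mini-batches. For $m=20$, the value used in the original experiments, a univariate example gives the same failure for every $\tau>2.8$.

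**Keywords:** finite-sum minimization, stochastic trust-region methods, cyclic Barzilai–Borwein method, worst-case analysis.

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where the $f_i$ are continuously differentiable and $\nabla f$ is $L$-Lipschitz. The TRish method [2, 3] normalizes a stochastic gradient by a trust-region rule with parameters $(\alpha,\gamma_1,\gamma_2)$ and never evaluates $f$. Bellavia, Morini and Yousefi [1] combined it with Barzilai–Borwein (BB) steplengths [4], kept in an interval $[\mu_{\min},\mu_{\max}]$. Their first variant, TRishBB_v1, recomputes the steplength once every $m$ iterations.

A large stochastic gradient is multiplied by at most
$$\mu_c=\min\{\mu_{\max},\alpha\gamma_2\},\qquad\text{and we set}\qquad \tau=L\mu_c .$$
For unbiased gradients with bounded variance, the hypotheses of the theorems in [1] force $\tau\le1$. In the experiments of [1], however, the BB steplengths are useful mainly when $\alpha$ is large. First-order TRish diverges on $Lx^2/2$ as soon as $L\alpha\gamma_2>2$, whereas a BB steplength can detect high curvature and shorten the step. This raises the question of how far in $\tau$ the guarantees of [1] can be extended.

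We answer it for convex problems and large $m$. Let
$$\tau_m^-=1+\Big(\frac{m^{3/4}}{\ln m}\Big)^{1/m},\qquad \tau_m^+=1+\big(m^{3/4}\ln m\big)^{1/m},$$
so that
$$\tau_m^\pm=2+\frac{3\ln m}{4m}\pm\frac{\ln\ln m}{m}+O\Big(\frac{\ln^2m}{m^2}\Big).\tag{2}$$
For all sufficiently large $m$ we prove the following.

- If $1\le\tau\le\tau_m^-$ and $\mu_{\min}\le1/L$, the expected optimality gap converges linearly to a neighbourhood of zero. This holds on convex Polyak–Łojasiewicz (PL) problems with gradient errors bounded in mean square (Theorem 3.1).
- If $\tau>\tau_m^+$, no bound of this kind holds in all dimensions, even for strongly convex functions and exact gradients (Theorem 4.1).

The paper is arranged as follows. After a review of earlier work, Section 2 recalls the algorithm. Section 3 gives the convergence result, Section 4 the counterexamples, and Section 5 our conclusions. Technical proofs are in the appendices.

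**Notations.** The norm is Euclidean and $t^+=\max\{t,0\}$. We write $f_{\mathcal N_k}$ for the average of the $f_i$ over a mini-batch $\mathcal N_k$, and $m\mid k$ when $m$ divides $k$. Unless another limit is indicated, $O$, $o$ and $\asymp$ refer to $m\to\infty$ and involve absolute constants.

### 1.1. Related works and motivations

The analyses of TRish and its variants [1, 2, 3, 5] estimate the decrease of $f$ in a single iteration, which cannot be guaranteed beyond the steplength $2/L$. The lower bounds for gradient clipping in [6] concern a different obstruction: a bias that vanishes with the noise.

With exact gradients, BB methods with bounded delays converge on strictly convex quadratics without any cap [7], and the cyclic method converges locally on smooth problems [8]. Sharp asymptotic rates for $m=1$ were recently obtained in the quadratic and local settings [9]. Global results without function values use a small bound on the norm of the step [10], or damp the BB steplength using curvature measured at every iteration [11, 12].

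The closest counterexample is due to Burdakov, Dai and Huang [10]. It is a four-cycle of the BB method with $m=1$ on a strongly convex function, and its longest steplength exceeds $7/L$. To our knowledge, the dependence of the admissible cap on $m$ has not been determined before, even for exact gradients.

We use several ideas from elsewhere.

- The functional $\Phi_k$ of Lemma 3.1 is the *edge coupling* of Litman [13]. We derive an inequality for it on convex functions.
- The conversion of an oscillation into a drift in Lemma 4.2 is related to the self-stabilization mechanism of [14]. Stable cycles of gradient descent on convex problems appear in [15].
- We build functions by smooth convex interpolation [16]. Robust cycles, and their symmetrization by cyclic shifts, were used for the heavy-ball method in [17].
- The way we close an orbit is inspired by snap-back repellers [18].

## 2. The Algorithm TRishBB_v1

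The parameters are $\alpha>0$, $0<\gamma_2\le\gamma_1$, $0<\mu_{\min}<\mu_{\max}$ and $m\ge1$. The initial data are $x_0\in\mathbb R^n$ and $\mu_0\in[\mu_{\min},\mu_{\max}]$. We state the method of [1] with its trust-region subproblem already solved.

> **Algorithm 1: TRishBB_v1 (iteration $k$)**
>
> 1. Select a mini-batch $\mathcal N_k$ and set $g_k=\nabla f_{\mathcal N_k}(x_k)$.
> 2. Let $t_k$ be the projection of $1/\|g_k\|$ onto $[\gamma_2,\gamma_1]$. Set $p_k=-\min\{\mu_k,\alpha t_k\}\,g_k$ and $x_{k+1}=x_k+p_k$.
> 3. If $m\mid k$, set $s_k=p_k$, $y_k=\nabla f_{\mathcal N_k}(x_{k+1})-g_k$ and
> $$\mu_{k+1}=\max\Big\{\mu_{\min},\min\Big\{\frac{s_k^Ts_k}{|s_k^Ty_k|},\mu_{\max}\Big\}\Big\}.$$
> Otherwise set $\mu_{k+1}=\mu_k$.

A quotient with zero denominator is read as $+\infty$.

The iterations $jm+1,\dots,jm+m$ form the $j$-th *block*. They share one value of $\mu_k$, and the last of them determines the next value. Since $(t_k-\gamma_2)\|g_k\|\le1-\gamma_2/\gamma_1$, we have
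$$\big\|p_k+\min\{\mu_k,\alpha\gamma_2\}g_k\big\|\le\delta,\qquad 
\delta=\begin{cases}0&\text{if }\mu_{\max}\le\alpha\gamma_2,\\ \alpha(1-\gamma_2/\gamma_1)&\text{otherwise.}\end{cases}\tag{3}$$
Each block is therefore a perturbation of $m$ gradient steps with a common steplength not exceeding $\mu_c$.

## 3. Convergence Analysis

**Assumption 3.1.** The function $f$ is convex, has an $L$-Lipschitz gradient and attains its minimum $f_*$. For some $c\in(0,L]$ and all $x$, it satisfies the PL condition $2c(f(x)-f_*)\le\|\nabla f(x)\|^2$.

**Assumption 3.2.** For all $k$, $\mathbb E\|g_k-\nabla f(x_k)\|^2\le M_g$. If $m\mid k$, then also $\mathbb E\|\nabla f_{\mathcal N_k}(x_{k+1})-\nabla f(x_{k+1})\|^2\le M_g$.

The second condition is not needed in [1], whose analysis does not use the content of $y_k$. We do not assume unbiasedness. Assumption 3.2 holds with $M_g=\sigma^2$, for any sampling scheme, if
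$$\|\nabla f_i(x)-\nabla f(x)\|\le\sigma\quad\text{for all }i\text{ and }x.\tag{4}$$

Dividing the $f_i$ by $L$, and multiplying $\gamma_1$, $\gamma_2$ and all the $\mu$'s by $L$, leaves the iterates unchanged. In the lemmas and proofs of this section we therefore take $L=1$ and $f_*=0$.

Let $R(x)$ be the distance from $x$ to the set of minimizers. The PL condition implies the quadratic growth bound $f\ge\frac c2R^2$ [19, Theorem 2]. Hence
$$\tfrac c2R^2\le f\le\tfrac12R^2,\qquad cR\le\|\nabla f\|\le R.\tag{5}$$
Throughout this section,
$$b=1+\varepsilon=\tau_m^--1,\qquad \Lambda=b^m=m^{3/4}/\ln m .$$

### 3.1. Analysis with Exact Gradients

For a steplength $h>0$ and a point $u_0$, let
$$v_k=\nabla f(u_k),\qquad u_{k+1}=u_k-hv_k,\qquad \phi_k=f(u_k),\qquad d_k=v_k+v_{k+1}.$$
The BB steplength computed from $u_k,u_{k+1}$ can be close to $2$ only if $v_{k+1}$ is not close to $-v_k$, and then $\|d_k\|$ controls $\|v_{k+1}\|$. We thus need to bound the growth of $\|d_k\|^2$. For $h>2$ the elementary bound is a factor $(h-1)^2$ per step. The next lemma reduces it to $h-1$, up to the increment of a potential.

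**Lemma 3.1.** *Under Assumption 3.1, let $h\ge1$ and $\Phi_k=\phi_k+\phi_{k+1}-\frac h2\|v_k\|^2$. Then*
$$\|d_{k+1}\|^2\le(h-1)\|d_k\|^2+\frac{2(h-2)}h\,(\Phi_{k+1}-\Phi_k).$$

*Proof.* See Appendix B.1. ∎

Define
$$V(x,h)=R(x)^2+\begin{cases}6\Lambda^2R(x)^2&\text{if }h<1/2,\\ 0&\text{if }1/2\le h\le3/2,\\ 2\Lambda^2\|\nabla f(x)\|^2&\text{if }h>3/2.\end{cases}$$
We call $h'\ge1/2$ *admissible* for $(u_0,h)$ if either $h'\le3/2$ or $v_{m-1}^Tv_m\ge-\frac12\|v_{m-1}\|^2$.

**Lemma 3.2.** *Let Assumption 3.1 hold and let $m$ exceed a suitable absolute constant. If $0<h\le1+b$ and $h'$ is admissible for $(u_0,h)$, then*
$$V(u_m,h')\le(1-c/8)\,V(u_0,h).$$

*Proof.* See Appendix B.2. ∎

### 3.2. Analysis with Stochastic Gradients

**Theorem 3.1.** *There is an absolute constant $m_0$ with the following property. Suppose that Assumptions 3.1 and 3.2 hold and that*
$$m\ge m_0,\qquad 1\le\tau\le\tau_m^-,\qquad \mu_{\min}\le1/L .$$
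*Then the iterates of Algorithm 1 satisfy, for all $k$,*
$$\mathbb E[f(x_k)]-f_*\le C\Big[\Big(1-\frac c{8L}\Big)^{k/m}\big(f(x_0)-f_*\big)+M_g+\delta^2\Big],$$
*where $\delta$ is given in (3) and $C$ depends only on $L$, $c$, $m$ and $\mu_{\min}$.*

*Proof.* Fix a block $j$ and let $K=jm+m$. Put
$$h=\min\{\mu_K,\alpha\gamma_2\},\qquad h'=\min\{\mu_{K+1},\alpha\gamma_2\}.$$
Both lie in $[\mu_{\min},1+b]$, and we may assume $1+b\le2.1$. The total error in the block is
$$\xi_j=\sum_{k=jm+1}^{K}\|p_k+h\nabla f(x_k)\|+\|y_K-\nabla f(x_{K+1})+\nabla f(x_K)\|.$$
By (3) and Assumption 3.2, $\mathbb E[\xi_j^2]\le C(M_g+\delta^2)$.

Start the exact iteration with steplength $h$ at $u_0=x_{jm+1}$. By Lemma A.1 the gradient step is $b$-Lipschitz, so
$$\|x_{jm+1+i}-u_i\|\le\Lambda\xi_j,\qquad 0\le i\le m.\tag{6}$$
Let $\bar s=-hv_{m-1}$ and $\bar y=v_m-v_{m-1}$. Then
$$\|s_K-\bar s\|\le2\Lambda\xi_j,\qquad \|y_K-\bar y\|\le3\Lambda\xi_j,\qquad \|\bar y\|\le\|\bar s\|.$$

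*Case 1: $\|\bar s\|\le202\Lambda\xi_j$.* By (5), $R(u_m)\le b\|v_{m-1}\|/c\le C\xi_j$. Hence $V(u_m,h')\le C\xi_j^2$.

*Case 2: $\|\bar s\|>202\Lambda\xi_j$.* Let $q=s_K^Ty_K/\|s_K\|^2$ and $\bar q=\bar s^T\bar y/\|\bar s\|^2\in[0,1]$. The identity
$$\Big\|\frac{s}{\|s\|^2}-\frac{\bar s}{\|\bar s\|^2}\Big\|=\frac{\|s-\bar s\|}{\|s\|\,\|\bar s\|}$$
gives
$$|q-\bar q|\le\frac{\|s_K-\bar s\|+\|y_K-\bar y\|}{\|s_K\|}\le\frac1{40}.$$
Thus $h'\ge\min\{1/|q|,\mu_c\}\ge1/2$. If $h'>3/2$, then $|q|<2/3$ because $\mu_{\min}\le1$. In that case $\bar q<0.7$ and
$$v_{m-1}^Tv_m=(1-h\bar q)\|v_{m-1}\|^2\ge-\tfrac12\|v_{m-1}\|^2 .$$
So $h'$ is admissible and Lemma 3.2 applies.

The function $\sqrt{V(\cdot,h')}$ is $3\Lambda$-Lipschitz and lies between $R$ and $3\Lambda R$. Let $W_j=\sqrt{V(x_{jm+1},h)}$, with $h$ the steplength of block $j$. In both cases (6) yields, on every sample path,
$$W_{j+1}\le\sqrt{1-c/8}\;W_j+C\xi_j .$$
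Minkowski's inequality then gives
$$\big(\mathbb E W_j^2\big)^{1/2}\le(1-c/8)^{j/2}\big(\mathbb E W_0^2\big)^{1/2}+C(M_g+\delta^2)^{1/2}.$$
The iteration $k=0$ is one perturbed $b$-Lipschitz step, so $\mathbb E W_0^2\le C(R(x_0)^2+M_g+\delta^2)$. Within block $j$, (6) gives $R(x_k)\le\Lambda(W_j+\xi_j)$. The claim follows from (5). ∎

In particular, if the gradients are exact and $\mu_{\max}\le\alpha\gamma_2$, the optimality gap tends to zero linearly.

## 4. Counterexamples

Fix $L$ and the parameters of Algorithm 1. We say that the method is *unstable* if there exist $n$ and $c>0$ with the following property.

> For all $\sigma\ge0$ and $Q>0$ there are a $c$-strongly convex $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient and a ball of radius $Q$ such that
> $$\|\nabla f(x_k)\|\ge Q\quad\text{for all }k.$$
> This holds for every $x_0$ in the ball, every $\mu_0\ge\mu_c$, every decomposition (1) satisfying (4), and every sequence of mini-batches.

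With independent uniform sampling, such problems satisfy the assumptions made in [1] on the objective and on the stochastic gradients. Since $Q$ is arbitrary and $f(x_k)-f_*\ge Q^2/(2L)$, instability excludes every asymptotic bound on the optimality gap or on the average squared gradient in terms of $L$, $c$, $M_g$ and the parameters.

### 4.1. From Cycles to Test Problems

Let $h>2$ and $L'>1$. A *hidden cycle* for $(h,L',m)$ is a sequence $(X_k,G_k,F_k)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, periodic with some period $P$, such that

1. $X_{k+1}=X_k-hG_k$ and $G_k\ne0$ for all $k$;
2. $F_i-F_j-G_j^T(X_i-X_j)>\frac1{2L'}\|G_i-G_j\|^2$ whenever $i\not\equiv j\pmod P$;
3. $G_k^TG_{k+1}>0$ whenever $m\mid k$.

The last condition says that no overshoot is visible at the iterations where the BB steplength is computed.

**Lemma 4.1.** *If $\tau>h$ and there is a hidden cycle for $(h,\tau/h,m)$, then the method is unstable.*

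*Proof.* Let $L'=\tau/h$. On the ball of radius $\varrho$ around each $X_k$, prescribe the values and gradients of the quadratic
$$X_k+w\mapsto F_k+G_k^Tw+\frac{\|w\|^2}{2h}.$$
Subtract $\frac{c'}2\|x\|^2$ from these data. For small $\varrho,c'>0$, the result satisfies the hypothesis of Lemma A.2 with $K=L'-c'$. For points in different balls, this follows from condition 2 by continuity. For points in the same ball, it follows from $0\le1/h-c'\le K$.

Adding $\frac{c'}2\|x\|^2$ back, we obtain a $c'$-strongly convex $\hat f$ with $L'$-Lipschitz gradient such that
$$x-h\nabla\hat f(x)=X_{k+1}\quad\text{whenever }\|x-X_k\|\le\varrho .\tag{7}$$
Set $f(x)=(h/\mu_c)\,t^2\hat f(x/t)$. For every $t>0$, its gradient is $L$-Lipschitz and it is strongly convex with $c=hc'/\mu_c$.

Let $\|x_0-tX_0\|\le Q$. We show by induction that, for large $t$,
$$\|x_k-tX_k\|\le\max\{Q,\mu_c\sigma\}\quad\text{and}\quad\mu_k\ge\mu_c .$$
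The $O$-terms below refer to $t\to\infty$ and are uniform in $k$ by periodicity.

The induction hypothesis gives $\mu_cg_k=thG_k+O(1)$. Hence $\|\nabla f(x_k)\|\ge Q$, $\|g_k\|>1/\gamma_2$ and $p_k=-\mu_cg_k$. By (7) and (4), $\|x_{k+1}-tX_{k+1}\|\le\mu_c\sigma$. If $m\mid k$, then
$$\mu_c\,\frac{s_k^Ty_k}{s_k^Ts_k}=1-\frac{G_k^TG_{k+1}}{\|G_k\|^2}+O(1/t).$$
The leading term lies in $[0,1)$, by convexity and condition 3. Therefore $\mu_{k+1}\ge\mu_c$. ∎

**Proposition 4.1.** *If $5\mid m$ and $\tau>2.8$, then the method is unstable, with $n=1$.*

*Proof.* Take the function equal to $x^2/2$ for $x\ge-1$ and to $-x-1/2$ for $x\le-1$. Let $h=2.8$ and $a=h/(1.8^4-1)$, so that $1.8^2a<1<1.8^4a$. Gradient descent with steplength $h$ has the five-cycle
$$-1.8^4a,\quad -a,\quad 1.8a,\quad -1.8^2a,\quad 1.8^3a .$$
The five gradients are distinct and nonzero, and the first two have the same sign. By (A.1), this is a hidden cycle for every $L'>1$. ∎

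### 4.2. Cycles Close to the Threshold

From now on $m$ is large and
$$h=\tau_m^+,\quad b=1+\varepsilon=h-1,\quad \Lambda=b^m=m^{3/4}\ln m,\quad M=\lfloor2m/3\rfloor,\quad \ell=\lfloor1/(2\varepsilon)\rfloor .$$
Note that $\varepsilon\asymp(\ln m)/m$.

An *orbit* is a sequence $(z_k,v_k,\psi_k)_{k\in\mathbb Z}$ with $z_k-z_{k+1}=bv_k+v_{k+1}$. Its *slacks* are
$$S_{ij}=\psi_i-\psi_j-v_j^T(z_i-z_j).$$
If $X_k=z_k+v_k$ and $F_k=\psi_k+\frac12\|v_k\|^2$, then
$$X_{k+1}=X_k-hv_k,\qquad F_i-F_j-v_j^T(X_i-X_j)=S_{ij}+\tfrac12\|v_i-v_j\|^2.\tag{8}$$

We combine two orbits. In the first, a growing oscillation is converted into a displacement, which is then released in a slow descent. The second moves in a new orthogonal direction at each step and ends with two aligned gradients. The second has some negative slacks, and the first compensates for them.

**Lemma 4.2.** *There are an orbit in $\mathbb R^2$, an index $k_0$ with $-m-O(1/\varepsilon)\le k_0<-m$, and $\theta>0$ with $\theta^2\asymp\Lambda^{2/3}/(m\ln m)^2$, such that:*

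- *$z_k=0$, $\psi_k=0$ and $\|v_k\|=b^{k-k_0}$ for $k\le k_0$;*
- *$v_k^Tv_{k+1}\ge0$ for $k\ge-m$, and $v_k=0$ for $k\ge2$;*
- *$\psi_k\ge0$ for all $k$, and $\psi_k=(3b+1)\theta^2$ for $k\ge1$;*
- *$S_{ij}\ge0$ for all $i$ and all $j\le1$. Moreover,*
$$S_{ij}\ge10\,b^{-M}\theta^2\ \text{ if } j\le-M<i,\qquad S_{ij}\ge(3b+1)\theta^2\ \text{ if } j\le-\ell,\ i\ge1 .$$

*Proof.* See Appendix C.1. ∎

**Lemma 4.3.** *There is an orbit in $\mathbb R^{M+1}$ such that:*

- *$z_k=0$ and $\|v_k\|^2=O(b^{2k+M}/\varepsilon)$ for $k\le-M$;*
- *the $v_k$ with $k\le1$ are distinct and nonzero, $v_0^Tv_1=2$, and $v_k=0$ for $k\ge2$;*
- *$\psi_k=0$ for $k\le0$, $\psi_1=-(2b+1)$, and $\psi_k=-(3b+1)$ for $k\ge2$;*
- *$S_{ij}\ge0$ for all $i$ and all $j\le1$, except in the following two ranges, where*
$$S_{ij}\ge-10\,b^{-M}\ \text{ if } j\le-M<i\le0,\qquad S_{ij}\ge-(3b+1)\ \text{ if } j\le-\ell,\ i\ge1 .$$

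*Proof.* See Appendix C.2. ∎

**Theorem 4.1.** *If $m$ exceeds a suitable absolute constant and $\tau>\tau_m^+$, then the method is unstable.*

*Proof.* By Lemma 4.1, it suffices to construct a hidden cycle for each $L'>1$.

*Step 1: an orbit with nonnegative slacks.* Multiply the vectors of the second orbit by $\theta$ and its values by $\theta^2$. Take its direct sum with the first orbit, adding the values. The slacks add, so $S_{ij}\ge0$ for $j\le1$. For $j\ge2$ we have $v_j=0$ and $\psi_j=0$, so $S_{ij}=\psi_i\ge0$.

For $k\le k_0$ we have $z_k=0$, $\psi_k=0$ and $v_k=(-b)^ku$ for some $u\ne0$. Let $z_*=z_2$. Then $0\le S_{2j}=-v_j^Tz_*$ for both $j=k_0$ and $j=k_0-1$. Hence $u^Tz_*=0$.

The two lemmas also give
$$\Sigma:=\sum_{j\ge0}v_{-jm}^Tv_{1-jm}\ \ge\ 2\theta^2-O\big(\theta^2\Lambda^{-4/3}/\varepsilon\big)-O(\Lambda^{-2}).$$
The first error term collects the contributions of the second orbit with $j\ge1$. The other collects those of the first orbit with $j\ge2$, whose gradients have norm $O(\Lambda^{1-j})$. Since $\varepsilon\Lambda^{4/3}\to\infty$ and
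$$\theta^2\Lambda^2\asymp\frac{\Lambda^{8/3}}{(m\ln m)^2}=(\ln m)^{2/3}\to\infty,$$
we have $\Sigma>0$ for large $m$. We fix such an $m$.

*Step 2: closing the orbit.* Let $P=Jm$, where the integer $J$ tends to infinity. Put $\lambda=1/((-b)^P-1)$ and $\Gamma=z_*/(hP)$. For $2-P\le k\le2$ define
$$\tilde z_k=z_k-\frac kPz_*,\qquad \tilde v_k=v_k+\lambda(-b)^ku+\Gamma,\qquad \tilde\psi_k=\psi_k+\Gamma^T\tilde z_k .$$
These satisfy the orbit equation and coincide at $k=2-P$ and $k=2$. They therefore extend to a $P$-periodic orbit. Also $\sum_{k=2-P}^{2}\|\tilde v_k-v_k\|^2=O(\lambda^2+1/P)\to0$.

For $2-P\le i,j\le1$, the relation $u^Tz_*=0$ gives
$$\tilde S_{ij}=S_{ij}+\frac{i-j}P\,v_j^Tz_*-\lambda(-b)^ju^T(z_i-z_j).\tag{9}$$
If $i,j\le k_0$ and $i\neq j$, then $\tilde S_{ij}=0$ and $\tilde v_i\ne\tilde v_j$.

For the remaining pairs we claim that $\tilde S_{ij}\ge-o(1)$ uniformly as $J\to\infty$. The last term of (9) is $O(|\lambda|)$. The middle term vanishes if $j\le k_0$ and is $O(1/P)$ if $i,j>k_0$. If $i\le k_0<j$, then $j/P\to0$ and
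$$S_{ij}+\frac iP\,v_j^Tz_*=\Big(1+\frac iP\Big)S_{ij}-\frac iP\,S_{2j}\ge0 .$$
This proves the claim.

For these remaining pairs with $i\ne j$, the norm $\|\tilde v_i-\tilde v_j\|$ stays bounded away from zero. Indeed, the $v_k$ with $k\le1$ are distinct, are nonzero, and accumulate only at zero. Consequently, for large $J$,
$$\tilde S_{ij}+\tfrac12\|\tilde v_i-\tilde v_j\|^2>\tfrac1{2L'}\|\tilde v_i-\tilde v_j\|^2\qquad\text{for } i\not\equiv j\pmod P .$$
Furthermore $\tilde v_k\ne0$. For $k\le k_0$ this follows from $u^T\Gamma=0$, and for $k_0<k\le1$ from $\tilde v_k\to v_k$. By (8), we obtain a periodic sequence $(\tilde X_k,\tilde v_k,\tilde F_k)$ satisfying conditions 1 and 2.

*Step 3: shifted copies.* Let
$$X_k=(\tilde X_{k-jm})_{j=0}^{J-1},\qquad G_k=(\tilde v_{k-jm})_{j=0}^{J-1},\qquad F_k=\sum_{j=0}^{J-1}\tilde F_{k-jm}.$$
Conditions 1 and 2 are preserved. If $m\mid k$, periodicity gives
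$$G_k^TG_{k+1}=\sum_{j=0}^{J-1}\tilde v_{-jm}^T\tilde v_{1-jm},$$
which tends to $\Sigma>0$ as $J\to\infty$. So condition 3 holds for large $J$. ∎

## 5. Conclusion

Theorems 3.1 and 4.1, together with (2), locate the worst-case stability threshold of TRishBB_v1 on convex PL problems at
$$2+\frac{3\ln m}{4m}+O\Big(\frac{\ln\ln m}{m}\Big).$$
For large $m$, the cyclic BB steplength therefore enlarges the stable range of TRish, but the guaranteed gain tends to zero. A proof of insensitivity to large $\alpha$ needs more structure than smoothness, strong convexity and bounded noise.

The matching bounds are asymptotic in $m$. For $m=20$ we have proved only the negative result of Proposition 4.1. We have not estimated the dimension or the condition number needed in Theorem 4.1. The counterexamples also limit the nonconvex results of [1], but the threshold for that class may be smaller. It remains open, as do the thresholds in fixed dimension and for the variants TRishBB_v2 and TRishBB_v3.

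## Appendix A. Some intermediate results

A convex function with $1$-Lipschitz gradient satisfies [20, Theorem 2.1.5]
$$f(x)\ge f(y)+\nabla f(y)^T(x-y)+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2 .\tag{A.1}$$

**Lemma A.1.** *In the setting of Section 3.1, let $\beta=\max\{1,h-1\}$ and $D_k=\phi_k-\frac12\|v_k\|^2$. Then the map $T(x)=x-h\nabla f(x)$ is $\beta$-Lipschitz, $D_k\ge0$, and*
$$\|v_{k+1}\|\le\beta\|v_k\|,\qquad\|d_{k+1}\|\le\beta\|d_k\|,\tag{A.2}$$
$$R(u_{k+1})^2\le R(u_k)^2-2hD_k+h(h-2)\|v_k\|^2,\tag{A.3}$$
$$\phi_{k+1}\le\phi_k-\tfrac h4\|d_k\|^2+\tfrac{h^2}4(h-2)^+\|v_k\|^2.\tag{A.4}$$

*Proof.* Adding (A.1) for $(x,y)$ and for $(y,x)$ gives
$$\|T(x)-T(y)\|^2\le\|x-y\|^2+h(h-2)\|\nabla f(x)-\nabla f(y)\|^2\le\beta^2\|x-y\|^2 .$$
Since $hv_k=u_k-u_{k+1}$ and $hd_k=u_k-u_{k+2}$, (A.2) follows.

Let $x_*$ be the minimizer nearest to $u_k$. Applying (A.1) to $u_k$ and $x_*$ in both orders gives $D_k\ge0$ and $v_k^T(u_k-x_*)\ge D_k+\|v_k\|^2$. Expanding $\|u_{k+1}-x_*\|^2$ yields (A.3).

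Finally, (A.1) for $(u_k,u_{k+1})$ reads
$$\phi_{k+1}\le\phi_k-\tfrac h4\|d_k\|^2+\tfrac{h-2}4\|v_{k+1}-v_k\|^2,$$
and $\|v_{k+1}-v_k\|\le h\|v_k\|$. ∎

The next lemma is the interpolation result of [16], stated for bounded sets.

**Lemma A.2.** *Let $K>0$ and let $\mathcal D$ be a nonempty bounded set of triples $(x,v,\phi)$, any two of which satisfy*
$$\phi-\phi'-v'^T(x-x')\ge\tfrac1{2K}\|v-v'\|^2 .$$
*Then there is a convex function with $K$-Lipschitz gradient whose gradient at $x$ equals $v$ for every $(x,v,\phi)\in\mathcal D$.*

*Proof.* Define the finite convex function
$$\Psi(z)=\sup_{\mathcal D}\Big\{\phi-\tfrac1{2K}\|v\|^2+v^T(z-x+v/K)\Big\}.$$
The hypothesis says that each triple attains the supremum at $z=x-v/K$. Thus $v\in\partial\Psi(x-v/K)$, and the Moreau envelope $x\mapsto\min_z\{\Psi(z)+\frac K2\|x-z\|^2\}$ has the required properties. ∎

## Appendix B. Proofs from Section 3

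### B.1. Proof of Lemma 3.1

Let $e=v_{k+2}-v_k=d_{k+1}-d_k$. We have $u_{k+2}-u_k=-hd_k$ and
$$\Phi_{k+1}-\Phi_k=\phi_{k+2}-\phi_k+hv_k^Td_k-\tfrac h2\|d_k\|^2 .$$
Applying (A.1) to $u_k$ and $u_{k+2}$ in both orders gives
$$\tfrac12\|e\|^2-\tfrac h2\|d_k\|^2\ \le\ \Phi_{k+1}-\Phi_k\ \le\ \tfrac{h-1}2\|e\|^2-\tfrac h2\|d_{k+1}\|^2 .$$
Use the left inequality to eliminate $\|e\|^2$ from the right one. ∎

### B.2. Proof of Lemma 3.2

If $h<1/2$, then $R(u_m)\le R(u_0)$ by (A.3). Hence $V(u_m,h')\le(1+2\Lambda^2)R(u_0)^2\le\frac12V(u_0,h)$.

Assume now $h\ge1/2$. Set
$$(E,\Pi)=\begin{cases}\big(\sum_{k<m}\phi_k,\ 0\big)&\text{if }h\le3/2,\\[2pt] \big(\sum_{k<m}D_k,\ \Lambda^2\|v_0\|^2\big)&\text{if }h>3/2,\end{cases}\qquad B=E+\Pi .$$
The main task is to prove that, for large $m$,
$$\Lambda^2\|d_{m-1}\|^2\le B/4 .\tag{B.1}$$

Since $\varepsilon\asymp(\ln m)/m$, we have
$$\chi:=\varepsilon\Lambda^{4/3}\asymp(\ln m)^{-1/3}\to0 .$$
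In particular we may assume $\varepsilon\le\Lambda^{-4/3}$. Let $l=\lceil1/\varepsilon\rceil$ and $t=\lfloor m/3\rfloor$. Then $l=o(m)$ and $b^l=O(1)$.

*The first third of the block.* Some index $t_0\in[t-2l,t-l)$ contributes at most $\varepsilon B$ to $E$. If $h>3/2$, then (A.2) gives $\|v_k\|^2\le\Lambda^{-4/3}B$ for $k\le t$. For both ranges of $h$, it follows that $\phi_{t_0}\le2\Lambda^{-4/3}B$.

Summing (A.4) over $t_0\le k<t_0+l$ gives $\frac18\sum\|d_k\|^2\le6\Lambda^{-4/3}B$. So there is $t_1\in[t-2l,t]$ with
$$\|d_{t_1}\|^2\le48\,\varepsilon\Lambda^{-4/3}B .$$
If $h\le2$, then $\|d_k\|$ is nonincreasing. Thus $\Lambda^2\|d_{m-1}\|^2\le48\chi B$, and (B.1) follows.

*The rest of the block when $h>2$.* Let $\kappa=2(h-2)/h\le\varepsilon$ and $Y_k=\|d_k\|^2-\kappa\Phi_k$. Lemma 3.1 gives $Y_{k+1}\le(h-1)Y_k+(h-2)\kappa\Phi_k$, and hence
$$Y_{k+1}^+\le bY_k^++\varepsilon^2\Phi_k^+ .\tag{B.2}$$
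Since $\Phi_k\ge-2\|v_k\|^2$, we have $Y_{t_1}^+\le50\,\varepsilon\Lambda^{-4/3}B$. On the other hand, by (A.2),
$$\Phi_k=D_k+D_{k+1}+\tfrac12\big(\|v_{k+1}\|^2-(h-1)\|v_k\|^2\big)\le D_k+D_{k+1}+\varepsilon\|v_k\|^2 .$$
Therefore $\sum_{k\le m-2}\Phi_k^+\le2B$, and some $t_2\in[m-1-l,m-2]$ has $\Phi_{t_2}^+\le2\varepsilon B$.

Iterating (B.2) from $t_1$ to $t_2$, and using $b^{t_2-t_1}=O(\Lambda^{2/3})$, we get
$$\|d_{t_2}\|^2\le b^{t_2-t_1}\big(50\,\varepsilon\Lambda^{-4/3}+2\varepsilon^2\big)B+2\varepsilon^2B=O(\varepsilon\Lambda^{-2/3})\,B .$$
By (A.2), $\Lambda^2\|d_{m-1}\|^2\le\Lambda^2b^{2l}\|d_{t_2}\|^2=O(\chi)B$. This proves (B.1).

*The decrease of $V$.* Summing (A.3) gives
$$R(u_m)^2\le R(u_0)^2-E+\Pi .$$
For $h\le3/2$, this uses $2h\ge1$ and $h(2-h)\ge3/4$. For $h>3/2$, it uses $h(h-2)\le b^2-1$ and (A.2).

If $h'>3/2$, admissibility means that $\|v_m\|\le\|d_{m-1}\|$. For every admissible $h'$, (B.1) therefore yields
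$$V(u_m,h')\le R(u_0)^2-E+\Pi+\tfrac12B=V(u_0,h)-\tfrac12B .$$
Finally, $B\ge\Pi$ and $B\ge\phi_0\ge\frac c2R(u_0)^2$, so $V(u_0,h)\le4B/c$. ∎

## Appendix C. Proofs from Section 4

### C.1. Proof of Lemma 4.2

Write $z_k=(r_k,(-1)^k\zeta_k)$ and $v_k=(\nu_k,(-1)^ka_k)$. The orbit equation becomes
$$r_k-r_{k+1}=b\nu_k+\nu_{k+1},\qquad \zeta_k+\zeta_{k+1}=ba_k-a_{k+1}.\tag{C.1}$$
This system is invariant under shifts of the index, so the value of $k_0$ can be fixed later.

**Solutions along a line.** For $\varphi\in(0,\pi/2)$ define $\omega>0$ by
$$h\,\frac{1-\omega^2}{1+\omega^2}=2\sqrt b\cos\varphi .$$
If $\varphi=\varepsilon\eta$ with $\eta$ bounded, Taylor expansion gives
$$\omega=\tfrac\varepsilon2\sqrt{\eta^2+1/4}\;(1+o(1)).\tag{C.2}$$
Given a state with $a_0=1$ and $\nu_0=0$, indexed locally by $0$, put
$$A_k=-\frac{2\zeta_0-\varepsilon}{1+\omega^2}\,b^{(k-1)/2}\,\frac{\sin k\varphi}{\sin\varphi},\qquad a_k=1+A_k,\qquad\nu_k=-\omega A_k,$$
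$$2\zeta_k=\varepsilon+(1-\omega^2)bA_k-(1+\omega^2)A_{k+1},\qquad r_k=r_0+\frac{\zeta_k-\zeta_0}\omega .\tag{C.3}$$
The recurrence $A_{k+2}=2\sqrt b\cos\varphi\,A_{k+1}-bA_k$ shows that
$$2\zeta_{k+1}=\varepsilon+(1+\omega^2)bA_k-(1-\omega^2)A_{k+1}.$$
Adding and subtracting the expressions for $\zeta_k$ and $\zeta_{k+1}$ proves (C.1).

The orbit consists of five phases.

**Phase 1: growth.** For $k\le k_0$, let $r_k=\zeta_k=\nu_k=0$ and $a_k=b^{k-k_0}$.

**Phase 2: ascent.** Follow (C.3) for $T_1=\lceil3/\varepsilon\rceil$ steps with $\varphi=\pi/T_1$, and call the corresponding slope $\omega_1$. Here $a_k\ge1$, $\zeta_k=\omega_1r_k$, and $r_k$ is nondecreasing. The final state has $a=1$, $\nu=0$ and coordinates
$$\bar\zeta=\tfrac\varepsilon2\big(1+b^{T_1/2}\big),\qquad\bar r=\bar\zeta/\omega_1 .$$

**Phase 3: damping.** From this state follow (C.3) for $T_2=\lceil1/(4\varepsilon)\rceil$ steps, with $\varphi=\varepsilon\eta$ and $\eta\in[2,6]$. For large $m$ we have $(T_2+1)\varphi<\pi/2$. So $A_k\le0$ and $|A_{k+1}|\ge\sqrt b\,|A_k|$ for $k\le T_2$. Uniformly in $\eta$,
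$$|A_{T_2}|\to e^{13/8}\,\frac{\sin(\eta/4)}\eta,\qquad\zeta_{T_2}=O(\varepsilon).$$
The limit exceeds $1.2$ at $\eta=2$ and is below $0.9$ at $\eta=6$. By continuity we can choose $\eta$ so that
$$ba_{T_2}=\zeta_{T_2}.\tag{C.4}$$
Then $|A_{T_2}|=1+O(\varepsilon)$, and (C.3) gives
$$2\zeta_{T_2}\ge\varepsilon-(b-\sqrt b)|A_{T_2}|=\varepsilon/2+O(\varepsilon^2).$$
Hence $\zeta_{T_2}\asymp\varepsilon$. Throughout the phase, $0<a_k\le1$ and $r_k$ is nonincreasing.

Let $\omega_2$ be the slope of this phase. By (C.2), $\omega_1\asymp\omega_2\asymp\varepsilon$ and $\omega_2\ge\frac32\omega_1$. The points of the phase lie on the line $\zeta=\omega_2(r-r_*)$, where
$$r_*=\bar\zeta\,(1/\omega_1-1/\omega_2)\asymp1 .$$

**Phase 4: fast descent.** At all later indices let $a_k=\zeta_k=0$, which (C.4) permits. In this phase let $\nu_k=\omega_2$. The quantity $\omega_2(r_k-r_*)$ starts at $\zeta_{T_2}$ and decreases by an amount of order $\varepsilon^2$ per step. Stop at the first index where its value $H$ is at most $2/(m\ln^2m)$. Then $H\asymp1/(m\ln^2m)$.

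Label this last index $-m-1$, which fixes $k_0$. Phases 2–4 take $O(1/\varepsilon)$ steps, as required.

**Phase 5: slow descent.** For a parameter $\nu>0$ let
$$\nu_k=\begin{cases}3\nu&\text{if }-m\le k\le-M,\\ 2\nu&\text{if }-M<k\le-\ell,\\ \nu&\text{if }-\ell<k\le1,\\ 0&\text{if }k\ge2,\end{cases}\qquad\qquad\theta^2=\tfrac12b^M\nu^2 .$$
Let $U$ be the continuous piecewise linear function that equals $\omega_2(r-r_*)$ for $r\ge r_{-m-1}$ and has slope

- $3\nu$ on $[r_{-M},r_{-m-1}]$,
- $2\nu$ on $[r_{-\ell},r_{-M}]$,
- $\nu$ on $(-\infty,r_{-\ell}]$.

We choose $\nu$ so that $U(r_1)=(3b+1)\theta^2$, with $r_1$ now in the global indexing. By (C.1) and $b^M=o(m)$, this equation has the form
$$3b\omega_2\nu+C_m\nu^2=H,$$
where $C_m\asymp m$ does not depend on $\nu$. Its positive root satisfies $\nu\asymp1/(m\ln m)$, which gives the stated order of $\theta^2$. Since $3\nu<\omega_2$, the function $U$ is convex.

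We have $r_{-m-1}-r_*=H/\omega_2\asymp(\ln m)^{-3}$. Both $r_{-m-1}-r_{-M}$ and $r_{-m-1}-r_2$ are of order $1/\ln m$. Thus, for large $m$,
$$r_*/2\le r_i\le r_*\quad(i\ge-M),\qquad U(0)\le H-\nu r_*/2<0 .\tag{C.5}$$

**The slacks.** All the points $z_k$ lie in the cone $\mathcal K=\{(r,\zeta):|\zeta|\le\omega_1r\}$. Let
$$\Psi(r,\zeta)=\max\{|\zeta|,U(r)\}.$$
Set $\psi_k=\Psi(z_k)$ for $k\le1$ and $\psi_k=\psi_1$ for $k\ge2$. Then $\psi_k\ge\Psi(z_k)$ for all $k$, and the first three assertions of the lemma hold.

By convexity, (C.5) and $U(\bar r)=\omega_1\bar r$, we have $U(r)\le\omega_1r$ on $[0,\bar r]$. So $\psi_j=\zeta_j$ in Phases 1–3, and $\psi_j=U(r_j)$ in Phases 3–5 for $j\le1$.

For $j\le1$, the affine function $\lambda_j(z)=\psi_j+v_j^T(z-z_j)$ is therefore as follows, with $\pm=(-1)^j$.

| Phase | $\lambda_j(r,\zeta)$ | Range |
|---|---|---|
| 1 | $\pm a_j\zeta$ | $0<a_j\le1$ |
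| 2 | $\pm\zeta+(a_j-1)(\pm\zeta-\omega_1r)$ | $a_j\ge1$ |
| 3, 4 | $\pm a_j\zeta+(1-a_j)\,\omega_2(r-r_*)$ | $0\le a_j\le1$ |
| 5 | the affine piece of $U$ with slope $\nu_j$ | $-m\le j\le1$ |

Each of these is at most $\Psi$ on $\mathcal K$. Hence $S_{ij}=\psi_i-\lambda_j(z_i)\ge0$ for $j\le1$. The two stronger bounds follow from three cases. Recall that $10b^{-M}\theta^2=5\nu^2$.

- If $j<-m$ and $i>-M$, then $\lambda_j(z_i)\le0$ by (C.5). So $S_{ij}\ge\psi_i\ge(3b+1)\theta^2\ge5\nu^2$.
- If $-m\le j\le-M<i$, the change of slope at $r_{-M}$ gives $S_{ij}\ge\nu(r_{-M}-r_i)\ge5\nu^2$.
- If $-m\le j\le-\ell$ and $i\ge1$, the change of slope at $r_{-\ell}$ gives $S_{ij}\ge\nu(r_{-\ell}-r_1)\ge\nu^2/\varepsilon$. This exceeds $(3b+1)\theta^2$ because $\varepsilon b^M\to0$. ∎

### C.2. Proof of Lemma 4.3

Let $e_{-M},\dots,e_0$ be orthonormal. Put $\kappa_i=0$ for $i\le0$, $\kappa_1=2b+1$, and $\kappa_i=3b+1$ for $i\ge2$. Let $\psi_i=-\kappa_i$. For $k<0$ define
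$$w_k=\begin{cases}\sqrt{4\kappa_2b^{k+1}}\;e_k&\text{if }-M<k<0,\\ \sqrt{2\kappa_2b^{k+1}}\;e_k&\text{if }k=-M,\\ 0&\text{if }k<-M.\end{cases}$$
Set $v_k=0$ for $k\ge2$, $v_1=e_0$, $v_0=2e_0$, and
$$v_k=(w_k-v_{k+1})/b\qquad\text{for }k<0 .$$
Let $z_k=0$ for $k\le-M$, and determine the other $z_k$ by the orbit equation. Then $z_k-z_{k+1}=w_k$ for $k<0$, and $z_0-z_i=\kappa_ie_0$ for $i\ge0$.

**The gradients.** For $-M\le k\le0$, the first nonzero coordinate of $v_k$ is along $e_k$. For $k\le-M$, we have $v_k=(-b)^{k+M}v_{-M}$. So the $v_k$ with $k\le1$ are distinct and nonzero. By orthogonality,
$$\|v_{-M}\|^2=\sum_{k=-M}^{-1}b^{-2(k+M+1)}\|w_k\|^2+4b^{-2M}=O(b^{-M}/\varepsilon).$$
This proves the first three assertions.

**The slacks.** Since $e_0^Tz_i=-\kappa_i$, we have $S_{i1}=0$ for all $i$.

Let $j\le0$ and $q_{ij}=b^{-j}v_j^T(z_j-z_i)$, so that
$$S_{ij}=b^jq_{ij}-\kappa_i .$$
If $i\le\max\{j,-M\}$, then $S_{ij}=0$, because $z_j-z_i$ is zero or orthogonal to $v_j$. For $j<0$ and $i>j$, orthogonality gives the recursion
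$$q_{ij}=b^{-j-1}\|w_j\|^2-q_{i,j+1}.$$
It starts from $q_{ii}=0$ if $i\le0$, and from $q_{i0}=2\kappa_i$ if $i\ge1$. Two cases remain.

*Case $-M<j\le0$ and $i>j$.* Here $q_{ij}\in\{2\kappa_i,\ 4\kappa_2-2\kappa_i\}$, so
$$S_{ij}\ge(2b^j-1)\kappa_i\ge-\kappa_2 .$$
The middle expression is nonnegative if $i\le0$. It is also nonnegative if $j>-\ell$, because $b^{-\ell}\ge e^{-1/2}>1/2$.

*Case $j\le-M<i$.* Here $|q_{ij}|=2(\kappa_2-\kappa_i)$, so
$$S_{ij}\ge-\kappa_i-2b^{-M}(\kappa_2-\kappa_i).$$
For large $m$, this is at least $-10b^{-M}$ if $i\le0$, and at least $-\kappa_2$ if $i\ge1$. ∎

## References

[1] S. Bellavia, B. Morini, M. Yousefi, Fully stochastic trust-region methods with Barzilai-Borwein steplengths, arXiv:2412.12180.

[2] F. E. Curtis, K. Scheinberg, R. Shi, A stochastic trust region algorithm based on careful step normalization, INFORMS J. Optim. 1 (2019).

[3] F. E. Curtis, R. Shi, A fully stochastic second-order trust region method, Optim. Methods Softw. 37 (2022).

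[4] J. Barzilai, J. M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988).

[5] S. Bellavia, B. Morini, S. Rebegoldi, An investigation of stochastic trust-region based algorithms for finite-sum minimization, arXiv:2404.13382.

[6] A. Koloskova, H. Hendrikx, S. U. Stich, Revisiting gradient clipping: stochastic bias and tight convergence guarantees, ICML (2023).

[7] A. Friedlander, J. M. Martínez, B. Molina, M. Raydan, Gradient method with retards and generalizations, SIAM J. Numer. Anal. 36 (1999).

[8] Y.-H. Dai, W. W. Hager, K. Schittkowski, H. Zhang, The cyclic Barzilai–Borwein method for unconstrained optimization, IMA J. Numer. Anal. 26 (2006).

[9] S. Yang, Y.-X. Yuan, The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces, arXiv:2608.07839.

[10] O. Burdakov, Y.-H. Dai, N. Huang, Stabilized Barzilai-Borwein method, J. Comput. Math. 37 (2019).

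[11] D. Zhou, S. Ma, J. Yang, AdaBB: adaptive Barzilai-Borwein method for convex optimization, arXiv:2401.08024.

[12] H. Ou, A. Themelis, Safeguarding adaptive methods: global convergence of Barzilai-Borwein and other stepsize choices, arXiv:2404.09617.

[13] E. Litman, The origin of edge of stability, arXiv:2604.20446.

[14] A. Damian, E. Nichani, J. D. Lee, Self-stabilization: the implicit bias of gradient descent at the edge of stability, ICLR (2023).

[15] S. Y. Meng, A. Orvieto, D. Y. Cao, C. De Sa, Gradient descent on logistic regression with non-separable data and large step sizes, arXiv:2406.05033.

[16] A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017).

[17] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

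[18] F. R. Marotto, Snap-back repellers imply chaos in $\mathbb R^n$, J. Math. Anal. Appl. 63 (1978).

[19] H. Karimi, J. Nutini, M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition, ECML PKDD (2016).

[20] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer (2004).
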